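# Data Trading With Discounting Strategic Agents: An Iterative Auction Mechanism With an Additive Cost of Patience

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cao, Chen, and Liu proposed an iterative auction for data owners, collectors, and users, and showed that it converges to the social optimum when the agents are price takers. We remove the price-taking hypothesis for repeated trade among agents whose discount factors are at most $1-1/H$, where $H$ is unknown to the designer. Take any deterministic auction with finite messages that reaches accuracy $\varepsilon$ in $R\log^\kappa(1/\varepsilon)$ rounds with obedient agents. We convert it into a mechanism that, in every Bayes–Nash equilibrium and with probability $1-\delta$, reaches every sufficiently small $\varepsilon$ in $O(N+R\log^\kappa(1/\varepsilon)+H\log(1/\varepsilon))$ rounds, where $N$ is the number of collectors. In particular, a market with $D$ prices converges linearly with time constant $O(D+H)$. A term of order $H$ is necessary. The mechanism is individually rational, and its expected total deficit is at most $\delta$. We assume fixed, continuous, convex losses with a known bound, a committed designer, binding bids, no side communication, and collectors who can store data. Storage is unnecessary for non-exclusive data. The bounds count rounds, not computation.**

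***Index Terms*—Budget balance, data trading, discounting, individual rationality, iterative auction, social welfare, strategic agents.**

## I. Introduction

Data markets rarely open only once. Websites and organizations produce fresh records every day, collectors gather them, and users keep returning for more. Each of these agents knows that today's bids will shape tomorrow's prices. An owner may therefore withhold data to raise a later price, and a user may hide her interest to lower it.

Cao, Chen, and Liu [1] modeled a market with many owners, collectors, and users, and coordinated it by an iterative auction in the style of [2]. Their main theorem states that, for a small step size, allocations and prices converge to the social optimum. The proof treats a continuous-time approximation, gives no rate, and assumes price takers. For such agents, cutting-plane methods reach accuracy $\varepsilon$ in $O(D\log(1/\varepsilon))$ rounds, where $D$ is the number of prices and $\varepsilon$ is small [3], [4]. The behavioral assumption is harder to remove: in a closely related double auction, price anticipation destroys all trade [5].

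Two approaches to strategic bidding are known. The first uses Groves payments [6] to make sincere bidding an exact or asymptotic equilibrium [7], [8]. The second exploits discounting by delaying the use of bids [9]. Haghtalab *et al.* [10] turned delays into a general reduction for a principal who faces one agent. Dai, Golrezaei, and Jaillet [11] combined delays, random exploration, and VCG-type payments to obtain an equilibrium with $\tilde O(\sqrt T)$ regret over $T$ rounds, when values are redrawn in every round.

Both approaches have limitations in a data market. Groves payments do not by themselves exclude bad equilibria, and with private information on both sides they generally require a subsidy [12]. The general reduction of [10] multiplies the cost of an algorithm by roughly the agents' horizon $H$. Batching gives additive bounds in particular problems [10], but each query of a cutting-plane auction depends on the previous answer, so waiting after each query costs a factor $DH$. We show that this product can be replaced by a sum, however adaptive the auction is.

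Our contributions, under the assumptions of Section II, are as follows.

1) We convert any deterministic finite-message auction with polylogarithmic dependence on accuracy into a mechanism that converges in *every* equilibrium. Patience costs an additive $O(H\log(1/\varepsilon))$ rounds for small $\varepsilon$, and the designer need not know $H$ (Theorem 1).
2) We obtain linear convergence with time constant $O(D+H)$, without differentiability or strict convexity (Corollary 1). For $H\le D$ this has the same order as the cutting-plane bound for price takers.
3) We prove individual rationality and an arbitrarily small expected total deficit. A standard argument shows that order $H$ rounds are then necessary.
4) We extend the mechanism to non-exclusive data.

The main device is a rare audit. One agent receives a Groves payment that is computed afresh from the testimony of the others. The others are kept honest by very weak incentives followed by a very long pause, which is affordable because audits are rare.

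Several ingredients are borrowed. Delays and parallel guesses of the horizon appear in [9], [10]. Random offers are due to [13], and drawing the paid question independently of an adaptive interview is the idea of [14]. Consistency requirements on bids follow [15], and the observation that an efficient protocol reveals prices follows [16].

Section II presents the model and Section III the mechanism. Section IV proves convergence and the economic properties. Section V treats non-exclusive data, and Section VI concludes.

## II. Model

In this section, we recall the market of [1] and describe the agents' behavior.

### A. Data Owners, Collectors, and Users

There are $M$ owners, $N$ collectors, and $L$ users. Owner $m$ has $C_m>0$ units of data per round, with $\sum_mC_m=1$. She releases $x_{mn}$ to collector $n$ at a loss $U_m(x_m)$. Collector $n$ collects $y_{mn}$ at a loss $V_n(y_n)$. User $l$ buys $z_{nl}$ and gains $W_l(z_l)$. Their bundles lie, respectively, in
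$$\Big\{x_m\ge0:\sum_nx_{mn}\le C_m\Big\},\qquad \prod_m[0,C_m],\qquad \Big\{z_l\ge0:\sum_nz_{nl}\le1\Big\}.$$

We index all agents by $i=1,\dots,I$, where $I=M+N+L$. Agent $i$ has a bundle $w_i\in\mathcal W_i$ and a private loss $f_i$, equal to $U_m$, $V_n$, or $-W_l$. We assume $f_i\in\mathcal F_i$, the class of continuous convex functions on $\mathcal W_i$ with $f_i(0)=0$ and $|f_i|\le1$. Thus the designer knows a bound on values, which we take as the unit of money.

### B. Social Welfare Maximization

Let $\mathcal W=\prod_i\mathcal W_i$. Write the $D=MN+N$ constraints $y_{mn}\le x_{mn}$ and $\sum_lz_{nl}\le\sum_my_{mn}$ as $Aw=\sum_iA_iw_i\le0$. The problem of [1] is
$$\mathrm{SW}^*=\max\Big\{\mathrm{SW}(w)=-\sum_if_i(w_i):\ w\in\mathcal W,\ Aw\le0\Big\}.$$
For a feasible allocation $u$ and prices $p\ge0$, define
$$\mathrm{gap}(u,p)=\max_{w\in\mathcal W}\{\mathrm{SW}(w)-\langle p,Aw\rangle\}-\mathrm{SW}(u).$$
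By weak duality, this bounds the suboptimality of both $u$ and $p$.

Put $s=\min_mC_m/(8NL)$. We use two properties of the market.

**(M1)** There are points $w^{\rm s},w^{\rm b}$, each the center of a ball of radius $s$ in $\mathcal W$, with $Aw^{\rm s}\le-s\mathbf 1$ and $Aw^{\rm b}=0$. Indeed, take $(x_{mn},y_{mn},z_{nl})$ equal to $(\frac{C_m}{2N},\frac{C_m}{4N},\frac1{8NL})$ and $(\frac{C_m}{2N},\frac{C_m}{2N},\frac1{2NL})$, respectively.

**(M2)** For every $i$, each coordinate of $p\in\mathbb R^D$ is a signed sum of at most $I$ entries of $(A_j^{\mathsf T}p)_{j\ne i}$. Indeed, write $p=(\eta,\mu)$. Owners face $-\eta_{mn}$, collectors face $\eta_{mn}-\mu_n$, and users face $\mu_n$. Any two of these groups determine $p$.

### C. Forward-Looking Agents

The designer commits to a mechanism. In each round $\tau=1,2,\dots$ she may question all agents simultaneously, and she executes an allocation $u^\tau$ with payments. Answers are binding, and agents learn about one another's answers only through the designer. An agent's utility in a round is the payment she receives minus her loss. Collectors may store data for later delivery. We use storage only in the tests of Section III-C.

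An agent is either *sincere*, meaning that she answers as instructed, or *strategic*. A strategic agent maximizes her expected discounted utility, with a private discount factor $0<\gamma_i\le1-1/H$. If all agents are sincere, as in [1], we take $H=1$.

Types are drawn once from an arbitrary, possibly correlated, prior. An *equilibrium* is any Bayes–Nash equilibrium. The designer knows neither the prior nor $H$. Our mechanism has finite answer sets and bounded utilities. Hence equilibria exist for every finitely supported prior, as pointwise limits of equilibria of the truncated games.

### D. Base Auctions

Fix $R,\kappa\ge1$ and put $\Gamma=IR/\min_mC_m$.

*Definition 1:* A *base auction* with parameters $(R,\kappa)$ is a family of deterministic protocols $\Pi(\varepsilon)$, $0<\varepsilon\le1/\Gamma$. In each round, every agent gives an answer from a finite set, prescribed by her loss function and the question asked. For every profile in $\prod_i\mathcal F_i$, the prescribed answers lead within $R\log^\kappa(1/\varepsilon)$ rounds to a feasible $u$ with $\mathrm{SW}(u)\ge\mathrm{SW}^*-\varepsilon$.

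The questions are arbitrary, and no incentive property is required.

## III. Mechanism Design

In this section, we build the mechanism from a base auction and a number $\delta\in(0,1)$.

Norms are Euclidean unless indicated. We write $X\lesssim X'$ if $X\le\Gamma^{O(1)}X'$ with an absolute exponent. The mechanism works at several accuracy *levels* $a\le\Gamma^{-c_0}$, where $c_0$ is a sufficiently large absolute constant. In each of the finitely many estimates below, $X\lesssim aX'$ therefore implies $X\le X'$.

### A. The System Designer's Problem

At level $a$, set $\sigma=a^2$, $\theta=a^3$, and $\rho=a^4$. Define
$$[w]=(1-\theta)w+\theta w^{\rm s},\qquad g_i(w_i)=f_i([w_i])+\tfrac\sigma2|w_i|^2 .$$
The ball of radius $\theta s$ around $[w_i]$ lies in $\mathcal W_i$, so the subgradients of $f_i$ at $[w_i]$ have norm at most $2/(\theta s)$. Hence $g_i$ has Lipschitz constant $\lesssim a^{-3}$. Also $-1\le g_i\le2$, and convexity gives
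$$g_i(0)\le\theta,\qquad f_i([w_i])\le g_i(w_i)\le f_i(w_i)+2\theta+\tfrac\sigma2|w_i|^2. \tag{1}$$

Let the demand $d_i(q_i)$ be the minimizer of $g_i+\langle q_i,\cdot\rangle$ on $\mathcal W_i$. It is $1/\sigma$-Lipschitz in $q_i$. Let the *regret* $\Delta_i(w_i,q_i)$ be the amount by which $g_i(w_i)+\langle q_i,w_i\rangle$ exceeds the minimum. Adding two such definitions gives the law of demand,
$$\langle q_i-q_i',w_i-w_i'\rangle\le\Delta_i(w_i,q_i)+\Delta_i(w_i',q_i'). \tag{2}$$

Let $\mathcal K=\{v:Av\le0\}$ and $\psi(w)=\mathrm{dist}(w,\mathcal K)^2/(2\rho)$. The designer's problem is to maximize
$$\Phi(w)=-\sum_ig_i(w_i)-\psi(w),\qquad w\in\mathcal W .$$
Denote the maximizer by $w^\circ$, the maximum by $\Phi^\circ$, and the projection of $w^\circ$ on $\mathcal K$ by $v^\circ$. Put
$$q^\circ=\nabla\psi(w^\circ)=(w^\circ-v^\circ)/\rho .$$
Then $w_i^\circ=d_i(q_i^\circ)$. Since $\mathcal K$ is a polyhedral cone, $q^\circ=A^{\mathsf T}p^\circ$ for some $p^\circ\ge0$, and $\langle q^\circ,w^\circ\rangle\ge0$. Comparing $w^\circ$ with $w^{\rm s}$ in the agents' minimization problems gives $\|p^\circ\|_1\le3I/s\lesssim1$.

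For $w\in\mathcal W$ and $q=\nabla\psi(w)$, we have
$$\tfrac\sigma2|w-w^\circ|^2\le\Phi^\circ-\Phi(w)\le\sum_i\Delta_i(w_i,q_i), \tag{3}$$
$$\rho|q-q^\circ|^2\le\sum_i\langle q_i-q_i^\circ,w_i-w_i^\circ\rangle . \tag{4}$$
The first inequality in (3) is strong concavity. The second follows from $\psi(w^\circ)\ge\psi(w)+\langle q,w^\circ-w\rangle$. Inequality (4) holds because $\psi$ is convex with a $1/\rho$-Lipschitz gradient [17].

### B. Price Search

We run the base auction on smoothed losses. The Moreau envelope
$$G_i(v_i)=\min_{w_i\in\mathcal W_i}\Big\{g_i(w_i)+\frac{|w_i-v_i|^2}{2\rho}\Big\}$$
is $\sigma/2$-strongly convex and has a $1/\rho$-Lipschitz gradient, since its conjugate is $g_i^*+\frac\rho2|\cdot|^2$. The point $v^\circ$ minimizes $\sum_iG_i$ on $\mathcal K$, and $\nabla G_i(v_i^\circ)=-q_i^\circ$.

Let $r_0=1+\max_{\mathcal W}|w|$ and $v(u)=(r_0/s)(u-w^{\rm b})$. Define
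$$f_i^a(u_i)=a^5\{G_i(v_i(u_i))-G_i(v_i(0))\}.$$
The expression in braces has absolute value $\lesssim a^{-4}$ on $\mathcal W_i$, so $f_i^a\in\mathcal F_i$.

For $h\le a$, the routine $\mathrm{Search}(a,h)$ runs $\Pi(h^{30})$ and instructs agent $i$ to answer according to $f_i^a$. Let $F_i$ be the set of losses in $\mathcal F_i$ consistent with her recorded answers in this run. An answer is *admissible* if it leaves $F_i$ nonempty. Any other answer is replaced by a fixed admissible one.

At the end, the designer selects $\hat f\in\prod_iF_i$ by a fixed rule and outputs $(\hat w,\hat q)=(w^\circ(\hat f),q^\circ(\hat f))$. Whatever the agents do, $\hat q=\nabla\psi(\hat w)=A^{\mathsf T}\hat p$ with $\hat p\ge0$ and $|\hat p|\lesssim1$.

*Lemma 1:* If the recorded answers of agent $i$ are sincere, then $\Delta_i(\hat w_i,\hat q_i)\le h$, regardless of the other answers.

*Proof:* Let $f'=(f_i,\hat f_{-i})$. By induction on the rounds, both $\hat f$ and $f'$ generate the recorded answers. The output $u$ of $\Pi$ is thus $h^{30}$-optimal for both smoothed markets.

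Since $Aw^{\rm b}=0$, the constraint $Au\le0$ is equivalent to $v(u)\in\mathcal K$. Since $|v^\circ|\le|w^\circ|\le r_0$, (M1) shows that $v^\circ$ corresponds to a point of $\mathcal W$. Strong convexity now gives $|v(u)-v^\circ|^2\le4h^{30}a^{-7}$ for both profiles. Hence $|v^\circ(\hat f)-v^\circ(f')|\lesssim h^{11}$.

For $j\ne i$ the two profiles have the same $G_j$, so $|\hat q_j-q_j^\circ(f')|\lesssim h^7$. By (M2), $|\hat q-q^\circ(f')|\lesssim h^7$. As $w^\circ=v^\circ+\rho q^\circ$, also $|\hat w-w^\circ(f')|\lesssim h^7$.

Finally, $w_i^\circ(f')=d_i(q_i^\circ(f'))$, so $|d_i(\hat q_i)-\hat w_i|\lesssim h^5$. The regret is therefore $\lesssim h^2$, and hence at most $h$. ∎

### C. Tests and Audits

A *test* executes a contract, consisting of a bundle and a payment, for one agent $j$. It takes $N+1$ rounds. In round $n\le N$, all owners release all their data to collector $n$, who collects and stores it. In the last round, $j$ receives her contract. If she is a collector, the owners again release everything to her. If she is a user, she is served from stock. All other bundles are zero.

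Every agent is paid 1 in each round of a test, except $j$ in the last round. Thus the contract affects only the last-round utility of $j$, and all other utilities are nonnegative.

An *audit* at level $a$ follows $\mathrm{Search}(a,a^{20})$, whose output we denote by $(\hat w,\hat q)$. One agent $i$ is the *examinee*, and the others are *witnesses*. The designer runs a fresh $\mathrm{Search}(a,h)$, with $h\le a^{20}$, and obtains $(w',q')$. Each witness $j$ then reports $\ell_j\in h\mathbb Z\cap[-2,2]$, which should be the point nearest to $g_j(w_j')$. We call her testimony *false* if
$$|\ell_j-g_j(w_j')|>6h\quad\text{or}\quad\Delta_j(w_j',q_j')>12h .$$
One agent is then tested.

*Witnesses' contracts.* The designer draws an offer $(b,r)$ uniformly from
$$(h^2\mathbb Z^{\dim\mathcal W_j}\cap\mathcal W_j)\times(h\mathbb Z\cap[-3,3]).$$
Let $Z$ be the largest size of this set over the agents. Acceptance gives the bundle $[b]$ and the payment $r-\frac\sigma2|b|^2$, hence the utility $r-g_j(b)$. Refusal gives zero. The witness decides, and is instructed to take the better option, except in two cases:

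- she must refuse if $r<\ell_j+\langle q_j',w_j'-b\rangle-2h$;
- she must accept if $b$ is $w_j'$ rounded down to the grid and $r>\ell_j+2h$.

Rounding down to this grid changes each of $g_j$, $\langle q_j',\cdot\rangle$, and their sum by at most $h$. In particular, the two cases are disjoint.

*Lemma 2:* Let $\bar u_j$ be the average of $(r-g_j(b))^+$ over all offers. A tested witness has expected utility at most $\bar u_j$, and at most $\bar u_j-h/Z$ if her testimony is false. If she is sincere throughout the audit, her testimony is not false and she obtains $(r-g_j(b))^+$ from every offer.

*Proof:* The first bound is immediate. For a sincere witness, Lemma 1 shows that the testimony is not false and that $g_j(b)\ge\ell_j+\langle q_j',w_j'-b\rangle-2h$ for every $b$. Also $g_j(b)\le\ell_j+2h$ at the rounding of $w_j'$. Thus neither rule forces a wrong decision on her.

Now let the testimony be false. If $g_j(w_j')>\ell_j+6h$, she must accept the rounding of $w_j'$ at $r=\ell_j+3h$, and she loses more than $h$. Otherwise, either form of falsity gives
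$$\min_{\mathcal W_j}\{g_j+\langle q_j',\cdot\rangle\}<\ell_j+\langle q_j',w_j'\rangle-6h .$$
Let $b$ be the rounded minimizer, and choose a grid value $r\in[g_j(b)+h,g_j(b)+2h]$. She must refuse this offer, and she loses at least $h$. ∎

*Examinee's contract.* She receives $[w_i']$. If
$$\langle\hat q_i-q_i',\hat w_i-w_i'\rangle\le2a^{20}, \tag{5}$$
she is paid
$$\max\Big\{1,\ 3I-\sum_{j\ne i}\ell_j-\tfrac\sigma2|w_i'|^2-\psi(w')\Big\}.$$
Otherwise she is paid 1. We call agent $i$ *off target* at level $a$ if
$$\langle\hat q_i-q_i^\circ,\hat w_i-w_i^\circ\rangle>3a^{20}, \tag{6}$$
where $w^\circ,q^\circ$ belong to the true losses. By (2) and Lemma 1, an agent whose recorded answers are sincere is never off target.

*Lemma 3:* Suppose that no testimony is false. The utility of a tested examinee is at most $3I+\Phi^\circ+6Ih$, and at most this quantity minus $a^{53}$ if she is off target. If she was sincere in both searches, her utility is at least $3I+\Phi^\circ-18Ih$.

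*Proof:* A payment of 1 gives utility at most $2\le3I+\Phi^\circ-1$, because $\Phi^\circ\ge\Phi(0)\ge-I$. The other payment gives utility within $6Ih$ of $3I+\Phi(w')$. This proves the first bound.

Suppose that (5) and (6) both hold. The function $w\mapsto\langle\hat q_i-\nabla_i\psi(w),\hat w_i-w_i\rangle$ has Lipschitz constant $\lesssim a^{-4}$ on $\mathcal W$, and its values at $w'$ and $w^\circ$ differ by more than $a^{20}$. Hence $|w'-w^\circ|\ge a^{25}$, and (3) gives $\Phi^\circ-\Phi(w')\ge a^{53}$.

A sincere examinee satisfies (5), by (2) and Lemma 1. All regrets at $(w',q')$ are then at most $12h$, so (3) gives $\Phi(w')\ge\Phi^\circ-12Ih$. ∎

### D. Confirmation

The designer does not know which levels are coarse enough for the agents' patience, so she checks each output $\hat q$ after a delay. Agent $i$ names a bundle $b_i\in\mathcal W_i$ on the grid of mesh $a^{24}$. The associated contract gives her $[b_i]$ and the payment
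$$\theta-\langle\hat q_i,b_i\rangle-\tfrac\sigma2|b_i|^2 . \tag{7}$$
Its utility is $\theta-g_i(b_i)-\langle\hat q_i,b_i\rangle$. She is instructed to name a best grid bundle, which has regret at most $a^{20}$. The level *passes* if
$$A[b]\le0\quad\text{and}\quad\langle\hat q,b\rangle\ge-\theta . \tag{8}$$

### E. Summary of Algorithm

Phase $k\ge0$ consists of rounds $T,\dots,2T-1$, where $T=2^k$. Put $\beta_k=\delta(\Gamma T)^{-c_0}$. The levels of the phase are the numbers $a=\exp(-2^t)$, $t\in\mathbb N$, with
$$a\le\beta_k,\qquad c_1\big(N+R\log^\kappa(1/a)\big)\le T. \tag{9}$$
Let $\alpha$ be the smallest level and put $h=\alpha^{60}$.

Let $S\lesssim1$ be a known bound on the absolute utility of any agent in any round. Let $B$ bound the total number of bits in the answers to the searches of the phase, including an audit. Set
$$Y=\big\lceil T\log(2^{B+1}I^2ZSTh^{-3})\big\rceil . \tag{10}$$

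**Algorithm 1: Phase $k$ of the Mechanism.**

1. In every round not used by a test, execute the *standing trade* chosen in phase $k-1$, or no trade if none was chosen. If the phase is idle or has no level, do nothing else.
2. Secretly draw one mode. For each level $a$ and agents $i,j$, the mode "audit $(a,i,j)$" has probability $a/I^2$. For $j\ne i$, the mode "drill $(a,i,j)$" has the same probability. The remaining probability goes to the *normal* mode.
3. In the first quarter, run $\mathrm{Search}(a,a^{20})$ for every level $a$.
4. In an audit or a drill, announce only $(a,i)$ and conduct an audit with examinee $i$ and precision $h$. Test $j$ at the end of the first quarter. Choose no standing trade, and declare idle every phase that begins within $Y$ rounds after this phase ends.
5. In the normal mode, collect confirmation bids for all levels in the third quarter. Then, with probability $\beta_k$, test a uniformly random agent on her contract at a uniformly random level, within that quarter.
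6. In the normal mode, take the contracts of the smallest passing level, if any, as the next standing trade, with prices $\hat p$.

A drill differs from an audit in one respect. In all searches of Steps 3 and 4, the answers of the agents other than $j$ are replaced by uniformly random admissible answers. Drills make every possible record relevant to a witness, so no equilibrium refinement will be needed.

The round bounds of the searches form a geometric series. Hence all steps fit in their quarters when $c_1=c_1(\kappa)$ is large. The levels sum to at most $2\beta_k$, so the phase contains a test with probability at most $5\beta_k$.

## IV. Convergence and Economic Properties of the Mechanism

In this section, we prove that Algorithm 1 converges in every equilibrium. We then examine participation and the budget.

### A. Convergence Analysis

Let $p^\tau$ denote the prices of the standing trade in round $\tau$. Probabilities are taken over the types and all randomization.

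**Theorem 1:** Run Algorithm 1 with a base auction of parameters $(R,\kappa)$ in the model of Section II. For every $H$, every prior, and every equilibrium, the following hold.

(i) With probability at least $1-\delta$, simultaneously for all $0<\varepsilon\le\delta/(\Gamma H)$, the allocation $u^\tau$ is feasible and $\mathrm{gap}(u^\tau,p^\tau)\le\varepsilon$ in every round
$$\tau\ge c_2\big(N+R\log^\kappa(1/\varepsilon)+H\log(1/\varepsilon)\big),$$
where $c_2$ depends only on $\kappa$.

(ii) Almost surely, $u^\tau$ converges to the set of socially optimal allocations, and $p^\tau$ converges to the set of optimal multipliers of $Aw\le0$.

*Proof:* Fix an equilibrium. Measured in the utility of a given round, changes that occur at least $t$ rounds later are worth at most
$$2SHe^{-t/H} \tag{11}$$
to any strategic agent.

*Step 1: Choice of a level.* Call a level $a$ of phase $k$ *valid* if $T\ge400H\log(1/a)$. Call the phase *mature* if it has a valid level, and let $a_k$ be the smallest one. In a mature phase $H\le T\le1/a_k$, so (11) with $t=T/4$ is $\lesssim a_k^{99}$.

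Let $\varepsilon\le\delta/(\Gamma H)$ and $T_\varepsilon=N+R\log^\kappa(1/\varepsilon)+H\log(1/\varepsilon)$. We claim that if $T=\xi T_\varepsilon$ with $\xi\ge c_2/4$, then the phase is mature and $a_k\le\varepsilon$.

Take the largest $a=\exp(-2^t)$ not exceeding $\min\{\varepsilon,\beta_k\}$. Since $N,R,H,\Gamma,1/\delta\le1/\varepsilon$, we have
$$\log(1/a)=O\big((1+\log\xi)\log(1/\varepsilon)\big).$$
Validity and (9) therefore require only that $T$ exceed $O((1+\log\xi)^\kappa T_\varepsilon)$, with constants depending on $\kappa$. This holds when $c_2$ is large, which proves the claim.

In Steps 2–4 we fix a mature phase. All events considered there include the event that the phase is not idle.

*Step 2: Witnesses rarely give false testimony, even after a deviation.* Let a strategic agent $j$ deviate by becoming sincere as soon as she is announced to be a witness. This affects only her own test contract and rounds at least $Y$ later. By Lemma 2 and (11), the equilibrium condition gives
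$$\Pr(j\text{ is tested as a witness and her testimony is false})\le\frac Zh\,2SHe^{-Y/H}. \tag{12}$$
We obtain this for each type and then average. For sincere types the probability is zero.

Now suppose that $j$ keeps her equilibrium strategy, while the others behave arbitrarily from the start of the phase. Fix the types, the earlier history, a level $a$, and an examinee $i\ne j$. Consider any record of the searches together with a report $\ell_j$.

In an audit, the probability of this record is at most the product of the probabilities of $j$'s own answers along it. In drill $(a,i,j)$, she sees the same information along this record, and the random answers match it with probability at least $2^{-B}$. So its probability in the audit is at most $2^B$ times its equilibrium probability in the drill.

Falsity depends only on this record and on $f_j$, and the drill has probability $a/I^2$. By (12), (10), and $H\le T$,
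$$\Pr(j\text{'s testimony is false}\mid\text{audit }(a,i,i))\le2^B\,\frac{I^2}a\,\frac Zh\,2SHe^{-Y/H}\le h. \tag{13}$$

*Step 3: Agents are rarely off target.* Let $\pi_i$ be the probability that $i$ is off target at level $a_k$, given the normal mode. This probability is the same given any audit mode, because audits are announced only after the searches of Step 3 of Algorithm 1.

Let the strategic types of $i$ deviate by being sincere from the start of the phase. In the first half of the phase, this changes their utility only through a test contract of their own. If $i$ is tested as a witness, in an audit or a drill, Lemma 2 shows that she does not lose in expectation.

In audit $(a,i,i)$, inequality (13) holds both with and without the deviation, so false testimony contributes $\lesssim h$ to either expectation. Lemma 3 applies otherwise. Its benchmark $3I+\Phi^\circ$ depends only on the level and the true losses, so it is the same with and without the deviation.

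Divide each type's equilibrium condition by her discount weight for the test round, and average over types. Keep the gain from audit $(a_k,i,i)$, and bound the second half of the phase and all later rounds by (11). This gives
$$\frac{a_k}{I^2}\,a_k^{53}\,\pi_i\lesssim h+a_k^{99}\le2a_k^{60}.$$
Hence $\pi_i\lesssim a_k^6$, and $\sum_i\pi_i\le a_k\le\beta_k$.

*Step 4: A good trade is selected.* Almost surely, every confirmation bid is within $a_k^{20}$ of the best utility on its grid. Otherwise, let the agent become sincere at the first moment when she would make a worse bid. The prices for all levels are already fixed, and there are at most $T$ levels. She thus gains at least $\beta_ka_k^{20}/(IT)\ge a_k^{23}$ in the test and loses $\lesssim a_k^{99}$ later, contradicting equilibrium. Consequently, at every level $a\le a_k$,
$$\Delta_i(b_i,\hat q_i)\le2a_k^{20}. \tag{14}$$

Suppose that the mode is normal and nobody is off target at $a=a_k$. By (4), $|\hat q-q^\circ|\lesssim a^8$, and so $|d_i(\hat q_i)-w_i^\circ|\lesssim a^6$. By (14) and strong convexity, $|b_i-d_i(\hat q_i)|\le2a^9$. Thus $|b-w^\circ|\lesssim a^6$.

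Since $Aw^\circ\le\rho Aq^\circ$, every coordinate of $Ab$ is $\lesssim a^4$, hence at most $\theta s$. By (M1), $A[b]\le0$. Moreover $\langle q^\circ,w^\circ\rangle\ge0$, so $-\langle\hat q,b\rangle\lesssim a^6$. Both conditions in (8) hold, and level $a_k$ passes.

The selected level therefore satisfies $a\le a_k$, (8), and (14). At that level, (1) gives, for every $w\in\mathcal W$,
$$\begin{aligned}-\mathrm{SW}([b])&\le\sum_ig_i(b_i)\le\sum_ig_i(w_i)+\langle\hat p,Aw\rangle+\theta+2Ia_k^{20}\\&\le-\mathrm{SW}(w)+\langle\hat p,Aw\rangle+(2I+1)\theta+\tfrac\sigma2|w|^2+2Ia_k^{20}.\end{aligned}$$
The last three terms sum to $\lesssim a_k^2$. Hence $\mathrm{gap}([b],\hat p)\le a_k$.

*Step 5: Conclusion.* Say that a phase *fails* if it contains a test, or if it is mature and normal and some agent is off target at $a_k$. Phase $k$ fails with probability at most $6\beta_k$, and $\sum_k6\beta_k\le\delta$.

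If no phase fails, no phase is idle. A round $\tau\ge c_2T_\varepsilon$ lies in a phase $k+1$ with $2^k>\tau/4$. Steps 1 and 4 show that its trade is feasible and has gap at most $a_k\le\varepsilon$. This proves (i).

By the Borel–Cantelli lemma, almost surely only finitely many phases fail, and each makes only finitely many phases idle. Thus the trades are eventually feasible and the gap tends to zero. Allocations and prices stay in compact sets, on which the gap is continuous. Every limit point is therefore primal and dual optimal, which proves (ii). ∎

We now apply the theorem to the center-of-gravity method with the accuracy certificates of [3]. That method is known. We include the short verification that it meets Definition 1.

**Corollary 1:** There is a base auction with $R=O(D)$ and $\kappa=1$ in which each answer is one bundle demanded at a posted price vector. With this base auction, in every equilibrium and with probability at least $1-\delta$, the allocation is feasible and
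$$\mathrm{gap}(u^\tau,p^\tau)\le\exp\Big(-\frac{\tau}{c_3(D+H)}\Big)\quad\text{for all }\tau\ge c_3(D+H)\log\frac{\Gamma H}\delta,$$
where $c_3$ is an absolute constant. Moreover,
$$\mathbb E\sum_\tau\big(\mathrm{SW}^*-\mathrm{SW}(u^\tau)\big)^+=O\Big(I(D+H)\log\frac{\Gamma H}\delta\Big).$$

*Proof:* To define $\Pi(\varepsilon)$, use the map $[\cdot]$ with $\theta=\varepsilon/(4I)$. Put $P=2I/(\theta s)$, and let $\chi$ be a sufficiently large absolute power of $\varepsilon$. Start from the region $Q=[0,P]^D$.

In round $t$, post the centroid $\tilde p^t$ of the current region, rounded down to a point $p^t$ of the grid of mesh $\chi$. Agent $i$ returns the lexicographically first minimizer $b_i^t$ of $f_i([\cdot])+\langle p^t,A_i\cdot\rangle$ on her grid of mesh $\chi$. Its value is within $\theta$ of the minimum over $\mathcal W_i$. Retain the prices $p$ with $\langle Ab^t,p-\tilde p^t\rangle\ge0$. Stop after $K=O(D\log(1/\varepsilon))$ rounds, chosen so that $(1-1/e)^K<\chi^D$.

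No $p\in Q$ satisfies $\langle Ab^t,p-p^t\rangle>\theta$ for all $t$. Otherwise all cuts are proper, and the set $(1-\chi)p+\chi Q$, of relative volume $\chi^D$, survives them. This contradicts Grünbaum's theorem [18] that a halfspace bounded by a hyperplane through the centroid contains at most a fraction $1-1/e$ of a convex body.

By the minimax theorem, there are convex weights $\omega_t$ with $\sum_t\omega_t\langle Ab^t,p-p^t\rangle\le\theta$ for all $p\in Q$. Let $\bar w=\sum_t\omega_tb^t$. Comparing each $b^t$ with a social optimum, averaging, and maximizing over $p\in Q$ gives
$$-\mathrm{SW}([\bar w])+P\|(A\bar w)^+\|_1\le-\mathrm{SW}^*+(3I+1)\theta\le-\mathrm{SW}^*+\varepsilon .$$
Hence $\|(A\bar w)^+\|_1\le\theta s$, and the output $[\bar w]$ is feasible and $\varepsilon$-optimal. Since $N\le D$, Theorem 1 gives the stated rate.

For this base auction $Y\le(\Gamma T)^{O(1)}$, so a failure of phase $k$ disturbs at most $(\Gamma T)^{O(1)}$ rounds. For large $c_0$, the expected total number of disturbed rounds is at most 1. Each disturbed round, and each of the first $O((D+H)\log(\Gamma H/\delta))$ rounds, loses at most $2I$. All other rounds together lose at most $\sum_k2^{k+1}\beta_k\le1$. ∎

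### B. Economic Properties

In [1], individual rationality and budget balance are established at the limit point. Our guarantees also cover the rounds before the limit.

*Proposition 1:* A sincere agent has nonnegative utility in every round, whatever the others do. Consequently, every type has nonnegative expected discounted utility in equilibrium.

*Proof:* In a confirmation, the bid $0$ has utility $\theta-g_i(0)\ge0$ by (1), and a sincere bid is at least as good. A tested witness is covered by Lemma 2, since her own answers are never discarded in a drill. In every other role in a test, an agent is paid at least 1. Finally, a strategic agent can always choose to be sincere. ∎

*Proposition 2:* Whatever the agents do, the sum of the designer's deficits over all rounds has expectation at most $\delta$. In equilibrium, almost surely on the event $\mathrm{SW}^*>0$, her income is positive in all but finitely many rounds.

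*Proof:* By (7) and (8), the income from a standing trade is at least
$$\tfrac\sigma2|b|^2-(I+1)\theta=a^2\big(\tfrac12|b|^2-(I+1)a\big). \tag{15}$$
A trade chosen in phase $k$ has $a\le\beta_k$ and lasts at most $2^{k+1}$ rounds. A test costs $\lesssim1$ and has probability at most $5\beta_k$. The expected total deficit is thus $\lesssim\sum_k2^k\beta_k$, and so at most $\delta$ for large $c_0$.

If $\mathrm{SW}^*>0$, Theorem 1(ii) eventually keeps $|b|$ bounded away from zero, while $a\to0$. Then (15) is eventually positive. ∎

The dependence on $H$ in Theorem 1 is optimal up to the logarithmic factor. The following is a discounted version of the argument of Myerson and Satterthwaite [12]; see [9] for an analogous bound on revenue.

*Proposition 3:* Let $M=N=L=1$, $H>1$, and $\varepsilon,\delta\le10^{-3}$. There is a prior with the following property. Suppose that an equilibrium of some mechanism gives every type nonnegative expected discounted utility and has expected total deficit at most $\delta$. If, with probability at least $1-\delta$, its welfare is within $\varepsilon$ of the optimum in all rounds after $T_0$, then $T_0\ge H/120$.

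*Proof:* Let all discount factors be $\gamma=1-1/H$, and let $V_1=0$. Let $U_1$ and $W_1$ be linear, with independent slopes uniform on $\{0,7/8\}$ and $\{1/8,1\}$. The expected optimal welfare is $5/16$.

Bars denote expected averages with weights $\gamma^{\tau-1}/H$. Even with storage, $\bar z\le\bar y\le\bar x\le1$ in each of the four states, so the average welfare shortfall is nonnegative in each state. Let $e_1,e_2$ be the shortfalls in states $(7/8,1)$ and $(0,1/8)$, and let $\bar e\ge(e_1+e_2)/4$ be the mean over all states. Then $\bar x\ge1-8e_1$ in the first of these states and $\bar z\ge1-8e_2$ in the second.

The low-cost owner can imitate the high-cost owner, and the high-value user can imitate the low-value user. The agents' expected average utilities therefore sum to at least
$$\tfrac7{32}(2-8e_1-8e_2)\ge\tfrac7{16}-7\bar e .$$
This sum is at most $\frac5{16}-\bar e+\delta$, so $6\bar e+\delta\ge1/8$. No round loses more than 2, and so $\bar e\le2T_0/H+2\delta+\varepsilon$. The claim follows. ∎

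## V. Extension to Non-Exclusive Data Trading

In the non-exclusive market of [1], each collector $n$ serves her own set $\mathcal L_n$ of users. User $l\in\mathcal L_n$ buys $z_{ml}$ units of owner $m$'s data. All of $x_{mn},y_{mn},z_{ml}$ lie in $[0,C_m]$, and the $D=MN+ML$ constraints are $y_{mn}\le x_{mn}$ and $z_{ml}\le y_{mn}$ for $l\in\mathcal L_n$.

Our proofs used the market only through (M1), (M2), the tests, the bounds $|w|,\|A\|\lesssim1$, and the fact that rounding down keeps a bundle in $\mathcal W_i$. The last two are clear.

For (M1), take $(x,y,z)=(\frac34,\frac12,\frac14)C_m$ and $(\frac12,\frac12,\frac12)C_m$. For (M2), let $\mu_{mn}$ and $\eta_{ml}$ price the two kinds of constraints. Owners face $-\mu_{mn}$, collectors face $\mu_{mn}-\sum_{l\in\mathcal L_n}\eta_{ml}$, and users face $\eta_{ml}$. The prices faced by any one agent can thus be recovered from those of the others.

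A test now takes one round, in which every agent upstream of the tested agent supplies her maximal bundle. Hence Theorem 1, Corollary 1, and Propositions 1 and 2 hold without storage. The term $N$ can be dropped from (9) and from Theorem 1.

## VI. Conclusion

We have shown that convergence to the social optimum in the data market of [1] does not require price takers, provided that trade is repeated and the agents discount. Any base auction can be made to converge in every equilibrium. Apart from a constant factor and the $O(N)$ rounds reserved for tests, the cost is an additive $O(H\log(1/\varepsilon))$ rounds for small $\varepsilon$.

The mechanism differs from the auction of [1], and its constants are large. We have not bounded the designer's computation or shown that the term $D$ in Corollary 1 is optimal. We also leave open whether an additive bound survives collusion.
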